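# Learning Functions from Their Noisy Sum: Near-Optimal Sampling for Sparse Additive Models over Kernel and Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many point queries are needed to recover every component of a sparse additive model $f(\mathbf x)=\sum_{l\in S}\phi_l(x_l)$ within uniform error $\epsilon$. Here $S\subset\{1,\dots,d\}$ is unknown, $|S|\le k$, and the answers carry Gaussian noise of variance $\sigma^2$. For the unit ball of any continuous reproducing kernel on a compact domain, small $\epsilon$ and $\sigma\ge\epsilon$, the answer is the cost of learning *one* function, plus $k$ times the fat-shattering dimension of the ball. This holds up to a constant factor in $\epsilon$ and a factor polylogarithmic in $d$ and in a covering number of the domain. For univariate Sobolev balls $W^s_p$ with integer $s>1/p$, and every $\sigma\ge0$, the answer is $k\epsilon^{-1/s}+(1+\sigma^2/\epsilon^2)\epsilon^{-1/(s-1/p)}$ up to logarithmic factors. For $p<\infty$ and $k$ a sufficiently large power of $1/\epsilon$, querying the sum is therefore polynomially cheaper than querying the components separately, even without noise. It is also polynomially cheaper than regression on uniformly random points.

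## 1 Introduction

Many simulators and experiments have a large number of inputs and are expensive to run. Their response can be learned only if it has some structure beyond smoothness. A standard choice is the sparse additive model (SPAM)

$$f(x_1,\dots,x_d)=\sum_{l\in S}\phi_l(x_l),\qquad |S|\le k. \tag{1.1}$$

Tyagi, Krause and Gärtner [1] studied (1.1) when the learner chooses where to evaluate $f$. They sought a uniform approximation to each $\phi_l$, and argued that chosen points give stronger guarantees than those known for regression. They left open how many queries are necessary.

Without noise, a natural guess is $k$ times the cost of one component, plus the cost of finding $S$. This guess fails already for the class $\|\phi'\|_{L^2}\le1$. About $1/\epsilon$ numbers describe such a function to accuracy $\epsilon$. However, it can hide a spike of height $3\epsilon$ and width about $\epsilon^2$, so any algorithm needs about $\epsilon^{-2}$ of its values. Querying $k$ such functions separately costs $k\epsilon^{-2}$. We show that querying their sum costs only $k\epsilon^{-1}+\epsilon^{-2}$, up to logarithms. Each component pays for its description, while the search for spikes is paid for once. We prove a law of this form for every continuous kernel.

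**Related work.** SPAMs over reproducing kernel Hilbert spaces (RKHS) are well understood in regression with $L^2$ loss [2, 3, 4]. There the minimax squared error is $k$ times the univariate one, plus a selection term [4]. In the query setting, [1] treats $C^5$ components and uses $O(k^3\log^2d)$ queries under Gaussian noise. The papers [5, 6] add interactions, and [6] handles Hölder components with a better dependence on $k$. These methods solve a sparse recovery problem at every node of a grid, so they pay at least $k$ times the size of the grid. Recent work on uniform error treats sparse linear models [7] and sparse Boolean polynomials [8].

For a single Sobolev function, random *linear measurements* achieve a faster uniform rate than function values do. This goes back to Mathé [9] and Heinrich [10]; see Kunsch [11] for kernel spaces and [12] for general comparisons. Greedy kernel interpolation achieves a similar gain [13], but it selects its points by inspecting the residual everywhere. The closest precedent for our additive formula is discrete. Black-peg Mastermind with $k$ positions and $m$ colours takes $\Theta(m+k\log m/\log k)$ guesses [14, 15]. Those arguments use exact integer feedback. In our problem each component is only ever known approximately, and the $k$ residuals accumulate in the sum.

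We use several known tools: Hadamard weighing designs [16], CountSketch [17], multilevel Monte Carlo [18], ridge leverage sampling [19], and the Occam bound [20]. Our dummy coordinate is in the spirit of the pseudovariables of [21].

**Our contributions.** We prove three things.

1. For every continuous kernel on a compact domain and $\sigma\ge\epsilon$, the query complexity is that of one function plus $k$ times the fat-shattering dimension (Theorem 1). The bounds match up to a constant factor in $\epsilon$ and a factor polylogarithmic in $d$ and a covering number of the domain. No assumption is made on eigenvalues or eigenfunctions.

2. We give an additive upper bound for unit balls of normed spaces whose entropy exponent is at most their Rademacher type (Theorem 2). For univariate Sobolev balls of integer order $s>1/p$, this determines the complexity up to logarithms at every noise level (Theorem 3), answering the question of [1] for these classes.

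3. For these Sobolev balls we prove larger lower bounds for three restricted kinds of sampling (Theorem 4). Separate queries and uniformly random points lose a power of $\epsilon$ per component when $p<\infty$. Deterministic noiseless algorithms do so when $2\le p<\infty$.

## 2 Problem statement

Let $\Omega$ be a compact metric space with a marked point $o$. Let $\mathcal B$ be a normed space of continuous functions on $\Omega$ that vanish at $o$, and let $\mathcal F$ be its closed unit ball. The unknown $f:\Omega^d\to\mathbb R$ has the form (1.1), with $1\le k\le d$ and $\phi_l\in\mathcal F$. We put $\phi_l=0$ for $l\notin S$. The condition $\phi_l(o)=0$ only fixes the additive constants. Centering the components instead, as in [1], changes errors by at most a factor of two.

A query at $\mathbf x$ returns $f(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Algorithms know $\mathcal F,k,\sigma$, and may be randomized and adaptive. Let $N(d,k,\sigma,\epsilon)$ be the least $n$ for which some algorithm with at most $n$ queries achieves, for every such $f$,

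$$\mathbb P\Big(\max_{1\le l\le d}\|\widehat\phi_l-\phi_l\|_\infty\le\epsilon\Big)\ge0.9. \tag{2.1}$$

If every active component has sup norm above $2\epsilon$, thresholding the estimates also recovers $S$. We write $N_1(\sigma,\epsilon)=N(1,1,\sigma,\epsilon)$ for the cost of one function.

Let $\mathrm{fat}(\epsilon)$ be the largest $m$ for which there are $m$ points on which $\mathcal F$ takes every vector of values in $[-\epsilon,\epsilon]^m$. Since $\mathcal F$ is convex and symmetric, this is the usual fat-shattering dimension.

We work under one of two assumptions.

1. **Kernel classes.** $\mathcal B$ is the RKHS of a continuous kernel $K$ with $K(o,o)=0$ and $\max_tK(t,t)=1$. Any nonconstant continuous kernel is brought to this form by passing to $\phi-\phi(o)$ and rescaling. We write $\psi_t=K(t,\cdot)$.

2. **Classes of small entropy.** There are $q\in[1,2]$, $\alpha\in(0,q]$ and $C_T,C_H\ge1$ with the following properties. First, $\mathbb E\|\sum_i\xi_i\phi_i\|^q\le C_T^q\sum_i\|\phi_i\|^q$ for all finite families $\phi_i\in\mathcal B$ and independent uniform signs $\xi_i$. Second, for $0<\eta\le1$, at most $\exp(C_H\eta^{-\alpha})$ sup-norm balls of radius $\eta$ cover $\mathcal F$. Every normed space has the first property with $q=C_T=1$.

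We write $[d]=\{1,\dots,d\}$, and $\operatorname{avg}_U$ for the average over $t$ in a finite set $U$. The constants $c,C>0$ may change from line to line.

## 3 Our sampling scheme and algorithm

All our queries have coordinates in $\{o,t\}$ for a single $t\in\Omega$. Given signs $\zeta_l=\pm1$, let $\mathbf x^\pm$ have $x_l=t$ where $\zeta_l=\pm1$, and $x_l=o$ elsewhere. Then

$$f(\mathbf x^+)-f(\mathbf x^-)=\sum_{l}\zeta_l\phi_l(t). \tag{3.1}$$

This lets us divide the coordinates into buckets and evaluate all the bucket sums together.

**Lemma 1.** *Let $h:[d]\to[B]$, $\xi\in\{\pm1\}^d$ and $g_u=\sum_{h(l)=u}\xi_l\phi_l$. For $t\in\Omega$ and $\nu>0$, at most $4(B+2\sigma^2/\nu^2)$ queries yield $\widehat g_u(t)=g_u(t)+e_u$ for all $u\in[B]$. The $e_u$ are i.i.d. centered Gaussians. Their variance is at most $\nu^2$ and depends only on $B,\sigma,\nu$.*

We can afford many buckets at a few points, or a few buckets at many points. Combining these resolutions will give accurate values of *all* components at *most* points. Uniform recovery requires us to find the exceptional points as well.

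For this purpose we add a dummy coordinate $l=0$ with $\phi_0=0$. It is hashed and decoded like the others, although it takes no part in the queries. Its decoded value is pure error, and we can observe it. We will arrange that this error controls the error of every real coordinate.

**Our algorithm for learning SPAMs.** Fix a finite set $X\subset\Omega$ of size $G\ge2$ and a tolerance $\tau>0$. A *trial* for a nonempty $U\subset X$ is a randomized procedure that queries $f$ and returns numbers $Z_l(t)$ for $0\le l\le d$ and $t\in U$. We allow $Z_0(t)=\infty$. With $\beta(t)=\mathbb P(|Z_0(t)|>\tau)$, a trial must satisfy

- **(T1)** $\mathbb P(|Z_l(t)-\phi_l(t)|>2\tau)\le2\beta(t)$ for all $l\in[d]$ and $t\in U$;
- **(T2)** $\operatorname{avg}_U\beta\le1/32$.

Section 4 constructs trials for an arbitrary $U$.

> **Algorithm 1** Recovery of all components on $X$
>
> 1. Set $U=X$ and $R=\lceil128\log(60dG)\rceil$.
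> 2. Run $R$ independent copies of the trial for $U$.
> 3. Call $t\in U$ *settled* if $|Z_0(t)|>\tau$ in at most $R/8$ copies.
> 4. For each settled $t$ and each $l\in[d]$, let $\widehat\phi_l(t)$ be the median of the $R$ values of $Z_l(t)$. Remove the settled points from $U$.
> 5. Return to Step 2, unless $U$ is empty or $\lfloor\log_2G\rfloor+1$ rounds have been run.

Our main result follows. Proofs are collected in the supplementary material.

**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le1/20$. Let $G$ be the least size of an $(\epsilon/4)$-net of $\Omega$ for the distance $\|\psi_t-\psi_{t'}\|$. There are absolute constants $c,C>0$ such that, for all $1\le k\le d$ and $\sigma\ge0$,*

$$N(d,k,\sigma,\epsilon)\ \ge\ c\,\big[N_1(\sigma,\epsilon)+k\,\mathrm{fat}(\epsilon)\big], \tag{3.2}$$

$$N(d,k,\sigma,\epsilon)\ \le\ C\,\big[N_1(\max\{\sigma,\epsilon\},\epsilon/200)+k\,\mathrm{fat}(\epsilon)\big](\log G)^4\log(dG). \tag{3.3}$$

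*Algorithm 1 attains (3.3). Given the kernel matrix on the net, its expected number of arithmetic operations is polynomial in $d$, $G$ and $1+\sigma/\epsilon$.*

For a Hölder continuous kernel on a cube of fixed dimension, $G$ is polynomial in $1/\epsilon$.

The term containing $k$ does not involve the noise. Moreover, the lower bound $ck\,\mathrm{fat}(\epsilon)$ holds even for exact measurements of arbitrary linear functionals of $f$. Once this term dominates the bracket in (3.3), noisy point queries are therefore as powerful as such measurements, up to the logarithmic factor.

## 4 Analyzing the algorithm

We first reduce recovery to the construction of trials. We then give a linear trial for kernel classes and a nonlinear one for classes of small entropy.

**From trials to uniform recovery.** By (T2), each round settles half of the remaining points with high probability. By (T1), the values assigned to them are accurate for every component.

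**Lemma 2.** *Suppose that every nonempty $U\subset X$ has a trial using at most $n_0$ queries. Then Algorithm 1 uses at most $Cn_0\log G\log(dG)$ queries. With probability at least $0.9$, it achieves $|\widehat\phi_l(t)-\phi_l(t)|\le2\tau$ for all $l\in[d]$ and $t\in X$.*

**A multilevel trial for kernel classes.** For finite nonempty $U\subset\Omega$ and $\lambda>0$, define

$$\Sigma_U=\operatorname{avg}_U\psi_t\otimes\psi_t,\qquad \Lambda_U(\lambda)=\operatorname{tr}\big[\Sigma_U(\Sigma_U+\lambda)^{-1}\big],\qquad \Lambda(\lambda)=\sup_U\Lambda_U(\lambda).$$

Thus $\Lambda$ is the largest effective dimension over all finite sets. The function $\Lambda(\lambda)$ is nonincreasing and $\lambda\Lambda(\lambda)$ is nondecreasing. Also $\Lambda_U(\lambda)\le|U|$ and $1/(1+\lambda)\le\Lambda(\lambda)\le1/\lambda$.

**Lemma 3.** *For every $U$ and $\lambda>0$ there are points $t_1,\dots,t_M\in U$, with $M\le C(1+\Lambda_U(\lambda))\log(2|U|)$, and vectors $a(t)\in\mathbb R^M$, such that $A\phi(t)=\sum_ia_i(t)\phi(t_i)$ satisfies*

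*(a) $\operatorname{avg}_U|\phi-A\phi|^2\le2\lambda$ for every $\phi\in\mathcal F$;*

*(b) $\operatorname{avg}_U\sup_{\phi\in\mathcal F}|\phi(t)-A\phi(t)|^2\le2\lambda\Lambda_U(\lambda)$;*

*(c) $\operatorname{avg}_U\|a(t)\|_2^2\le4$.*

The gain comes from the gap between (a) and (b). The bias of one component at a given point is governed by (b). The interference from the other components, at most points, is governed by the smaller quantity (a).

Let $X$ be the net of Theorem 1, and put $\tau=\epsilon/4$ and $\lambda_j=2^{-j}\epsilon^2$. Given $U$, let $J\ge0$ be the least integer with $\lambda_J\Lambda_U(\lambda_J)\le\tau^2/256$. Fix operators $A_j$ from Lemma 3 for $\lambda_0,\dots,\lambda_J$. Put $D_0=A_0$ and $D_j=A_j-A_{j-1}$. The list of points of $D_j$ is the concatenation of the lists of $A_j$ and $A_{j-1}$. Set

$$B_0=128k,\qquad B_j=\big\lceil2^{11}Jk\lambda_j/\tau^2\big\rceil\quad(1\le j\le J),\qquad \nu^2=2^{-10}\tau^2/(J+1).$$

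For $0\le j\le J$ and $0\le l\le d$, draw independent uniform $h_j(l)\in[B_j]$ and $\xi_{j,l}\in\{\pm1\}$. At level $j$, apply Lemma 1 afresh at each entry of the list of $D_j$, obtaining values $\widehat g_{j,u}$. Return

$$Z_l(t)=\sum_{j=0}^J\xi_{j,l}\,\big(D_j\widehat g_{j,h_j(l)}\big)(t). \tag{4.1}$$

Finally, *flag* $t$ if $\sup_{\phi\in\mathcal F}|\phi(t)-A_J\phi(t)|>\tau$, and reset $Z_0(t)=\infty$ at flagged points. Flagging needs no queries.

**Lemma 4.** *This procedure is a trial. If $\lambda_*>0$ satisfies $\lambda_*\Lambda(\lambda_*)\le2^{-12}\epsilon^2$, its number of queries is at most*

$$C\big[k\Lambda(\epsilon^2)+(\sigma^2+\epsilon^2)/\lambda_*\big](\log G)^3.$$

**A tree trial for classes of small entropy.** Outside Hilbert spaces we use nonlinear fits, which cannot be split among the members of a bucket. Instead we recover $\phi_l$ by subtracting fits of buckets that do *not* contain $l$.

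Let Assumption 2 hold and $0<\epsilon\le1$. Set

$$\tau=\frac\epsilon2,\qquad J=\lceil\log_2(128k)\rceil,\qquad \gamma=\frac1{256J},\qquad \eta=\frac{\tau}{4J},\qquad \nu^2=\frac{\eta^2}{2\log(2G/\gamma)},$$

$$\rho_j=C_T\big(k2^{-j}/\gamma\big)^{1/q},\qquad M_j=\Big\lceil\gamma^{-1}\big(C_H(2\rho_j/\eta)^\alpha+\log(1/\gamma)\big)\Big\rceil.$$

For $0\le l\le d$, draw independent uniform $h(l)\in\{0,1\}^J$ and $\xi_l\in\{\pm1\}$. For a binary string $u$, let $g_u$ be the sum of $\xi_l\phi_l$ over those $l\in[d]$ for which $u$ is a prefix of $h(l)$.

At level $1$, use Lemma 1 to measure both sums at every point of $U$. At level $j=2,\dots,J$, draw $M_j$ independent uniform points of $U$. Measure all $2^j$ sums once at each distinct point drawn. For each string $u$ of length $j$, consider the convex program

$$\min_{g\in\mathcal B}\|g\|\quad\text{subject to}\quad|g(t)-\widehat g_u(t)|\le\eta\ \text{ at the points drawn}. \tag{4.2}$$

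This is an analogue of the spline program of [1]. Let $\widetilde g_u$ be a feasible function with norm within $1$ of the infimum, selected by a fixed rule. Put $\widetilde g_u=0$ if the program is infeasible.

Let $u(l)$ be the first bit of $h(l)$. Let $v_j(l)$ be the prefix of $h(l)$ of length $j$ with its last bit flipped. Return

$$Z_l(t)=\xi_l\Big(\widehat g_{u(l)}(t)-\sum_{j=2}^J\widetilde g_{v_j(l)}(t)\Big). \tag{4.3}$$

The component $\phi_l$ enters (4.3) only through the first term, so none of its spikes is smoothed away.

**Theorem 2.** *Let Assumption 2 hold, let $X\subset\Omega$ have $G\ge2$ points, and let $0<\epsilon\le1$ and $\sigma\ge0$. With probability at least $0.9$, Algorithm 1 with the tree trial recovers every $\phi_l(t)$, $l\in[d]$, $t\in X$, within $\epsilon$. It uses at most*

$$C\big[k\epsilon^{-\alpha}+(1+\sigma^2/\epsilon^2)G\big]\log^7(dG) \tag{4.4}$$

*queries, where $C$ depends only on $C_T$ and $C_H$.*

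*Suppose instead that queries return $f(\mathbf x)+z(\mathbf x)$, where $z$ is an arbitrary function fixed in advance with $\|z\|_\infty\le\epsilon/(16\lceil\log_2(128k)\rceil)$. Then a variant of the trial gives the same conclusion, with $\sigma=0$ in (4.4).*

## 5 Optimality and the impact of the sampling design

**Kernel classes.** Two lemmas identify the quantities in Lemma 4. The first shows that its noise term is already incurred by a single function.

**Lemma 5.** *Let Assumption 1 hold. If $\sigma>0$, $n\ge1$ is an integer and $N_1(\sigma,\epsilon)\le n$, then $\lambda=\sigma^2/n$ satisfies $\lambda\Lambda(\lambda)\le8\epsilon^2$.*

**Lemma 6.** *Under Assumption 1, for $0<\epsilon\le1/20$,*

$$\mathrm{fat}(20\epsilon)\le\mathrm{fat}(\epsilon)\le2\Lambda(\epsilon^2)\le6400\,\mathrm{fat}(20\epsilon).$$

**Sobolev classes.** Let $\Omega=[-1,1]$ and $o=-1$. Let $s\ge1$ be an integer and $1\le p\le\infty$, with $r:=s-1/p>0$. Take

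$$\mathcal F=\big\{\phi\in W^s_p:\ \phi(-1)=0,\ \|\phi\|_{L^p}+\|\phi^{(s)}\|_{L^p}\le1\big\}. \tag{5.1}$$

In the next two theorems, $c,C,\epsilon_0>0$ depend only on $s$ and $p$.

**Theorem 3.** *For the class (5.1), all $1\le k\le d$, $\sigma\ge0$ and $0<\epsilon\le\epsilon_0$,*

$$c\,\Psi\le N(d,k,\sigma,\epsilon)\le C\,\Psi\log^7(d/\epsilon),\qquad\Psi=k\epsilon^{-1/s}+(1+\sigma^2/\epsilon^2)\,\epsilon^{-1/r}.$$

**Theorem 4.** *Suppose that an algorithm achieves (2.1) for the class (5.1) with $n$ queries, where $0<\epsilon\le\epsilon_0$. The following hold even if it is told that $S\subset[k]$.*

*(a) If every query has at most one coordinate different from $o$, then $n\ge ck(1+\sigma^2/\epsilon^2)\epsilon^{-1/r}$.*

*(b) If $\sigma=0$, $p\ge2$ and the algorithm is deterministic, then $n\ge ck\epsilon^{-1/r}$.*

*(c) If the query points are independent and uniform on $[-1,1]^d$, then for every $\sigma\ge0$,*

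$$n\ge\frac{c\,k\,\epsilon^{-\omega}}{\log(k/\epsilon)},\qquad\omega=\frac{2r+1}{r(2s+1)}=\frac1s+\frac{1/p}{sr(2s+1)}.$$

For $s=1$, $p=2$ and $\sigma=0$, these results read as follows, with logarithms suppressed.

| Access to the model | Number of queries |
|---|---|
| One component at a time | at least $k\epsilon^{-2}$ |
| Deterministic adaptive queries | at least $k\epsilon^{-2}$ |
| Uniformly random points | at least $k\epsilon^{-4/3}$ |
| Randomized adaptive queries | $k\epsilon^{-1}+\epsilon^{-2}$ |

If $k\ge1/\epsilon$ and $d$ is polynomial in $1/\epsilon$, the last row is smaller than each of the others by a power of $\epsilon$. In this regime the advantage of chosen points over uniform-design regression, which motivated [1], holds against every regression estimator.

## 6 Conclusion

For the kernel and Sobolev classes above, uniform recovery of a SPAM costs one univariate problem plus a dimension term for each component, within the stated logarithmic factors. We have not optimized these factors.

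Several questions remain. For a general kernel with $\sigma<\epsilon$ and small $k$, the bounds of Theorem 1 need not match. We have not shown that the exponent $\omega$ is attained by any estimator. It would also be interesting to know whether a similar law holds for models with overlapping interactions.

---

# Supplementary Material

Section A states two published results and proves a general lower bound. Section B proves Lemmas 1 and 2. Sections C and D prove Theorems 1 and 2, and Section E proves Theorems 3 and 4.

## A Some general results

**Proposition 1** (matrix Chernoff bound [22]). *Let $Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le\Delta$ and $\sum_i\mathbb EY_i\succeq\mu I$. Then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\mu/2\Big)\le n\,e^{-\mu/(8\Delta)}.$$

**Proposition 2** (Bourgain–Tzafriri restricted invertibility, in the form of [23]). *A nonzero positive semidefinite $n\times n$ matrix $P$ has a principal submatrix of order at least $\lfloor\operatorname{tr}P/(4\|P\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}P/(4n)$.*

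We also use the following observation. If two models have components that differ by more than $2\epsilon$ at some point, then (2.1) forces the two laws of the algorithm's run to have total variation distance at least $0.8$.

The next bound follows the Gaussian prior method of [10].

**Proposition 3.** *Let $t_1,\dots,t_m\in\Omega$ with $m\ge1$, and let $\mathcal I:\mathbb R^m\to\mathcal B$ be linear with $(\mathcal I\theta)(t_i)=\theta_i$. Suppose that $\mathbb P(\mathcal I\theta\in\mathcal F)\ge(3/4)^m$ for $\theta\sim\mathcal N(0,100\epsilon^2I)$. Then $N(d,k,\sigma,\epsilon)>km/2$ for every $\sigma\ge0$. This remains true if arbitrary linear functionals of $f$ may be queried.*

*Proof.* Put $D=km$ and suppose that $n\le D/2$ queries suffice. Draw $\theta=(\theta_1,\dots,\theta_k)\sim\mathcal N(0,100\epsilon^2I_D)$ and set $\phi_l=\mathcal I\theta_l$ for $l\le k$. Run the algorithm, stopping it after $n$ queries. Let $\widehat\theta\in\mathbb R^D$ list its first $k$ estimates at the points $t_i$. The model is admissible with probability at least $(3/4)^D$, so

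$$\mathbb P\big(\|\widehat\theta-\theta\|_2^2\le D\epsilon^2\big)\ge0.9\,(3/4)^D>2^{-D}. \tag{A.1}$$

Condition on the internal randomness and the noise. Each answer then reveals one linear functional of $\theta$, and this functional is determined by the earlier answers. By induction, the final conditional law of $\theta$ is an isotropic Gaussian of variance $100\epsilon^2$ on an affine subspace of dimension at least $D/2$.

For a standard Gaussian $g$, any $y\in\mathbb R$ and $x>0$, we have $\mathbb Ee^{-x(g-y)^2}\le(1+2x)^{-1/2}$. Markov's inequality with $x=24.5$ bounds the probability in (A.1) by $e^{0.245D}\,50^{-D/4}<2^{-D}$. This is a contradiction. $\square$

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $n$ be the least power of two with $n\ge\max\{B,2\sigma^2/\nu^2\}$, and let $H$ be a Hadamard matrix of order $n$. For each row $i$, apply (3.1) with $\zeta_l=H_{i,h(l)}\xi_l$. This gives $y_i=\sum_uH_{iu}g_u(t)+z_i$, with independent $z_i\sim\mathcal N(0,2\sigma^2)$.

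Since $H^TH=nI$, the first $B$ entries of $H^Ty/n$ are the values $g_u(t)$ plus independent $\mathcal N(0,2\sigma^2/n)$ errors. The number of queries is $2n\le4(B+2\sigma^2/\nu^2)$. $\square$

*Proof of Lemma 2.* The query count is immediate. Condition on the history before a round. Call the round *good* if the following hold for every $t\in U$:

- the frequency of $\{|Z_0(t)|>\tau\}$ is within $1/16$ of $\beta(t)$;
- for every $l\in[d]$, the frequency of $\{|Z_l(t)-\phi_l(t)|>2\tau\}$ exceeds its probability by at most $1/16$.

By Hoeffding's inequality, the round fails to be good with probability at most $(d+2)|U|e^{-R/128}$.

By (T2), at least half of $U$ has $\beta(t)\le1/16$. A good round settles all these points. Conversely, every point settled in a good round has $\beta(t)\le3/16$. By (T1), the fraction of copies in which $Z_l(t)$ errs by more than $2\tau$ is then at most $3/8+1/16<1/2$. Hence the median is accurate.

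As long as the rounds are good, the sizes of the sets $U$ sum to at most $2G$, and $U$ is empty after $\lfloor\log_2G\rfloor+1$ rounds. The probability that some round is not good is thus at most $2(d+2)Ge^{-R/128}\le0.1$. $\square$

## C Proof of Theorem 1

### C.1 Proof of Lemma 3

We work in $\operatorname{span}\{\psi_t:t\in U\}$. Projecting $\phi$ onto this space preserves its values on $U$ and does not increase its norm. If the space is zero, take $A=0$. Otherwise write $\Sigma=\Sigma_U$, $\Lambda_U=\Lambda_U(\lambda)$ and $\ell(t)=\langle\psi_t,(\Sigma+\lambda)^{-1}\psi_t\rangle$. Then $\operatorname{avg}_U\ell=\Lambda_U$.

Draw $M=\lceil8(2\Lambda_U+1)\log(2|U|)\rceil$ independent points $t_i$ from the distribution

$$\pi(t)=\frac{1+\ell(t)/\Lambda_U}{2|U|},\qquad\text{and put}\qquad c_i=\frac1{M|U|\pi(t_i)}.$$

Then $c_i\le2/M$ and $c_i\ell(t_i)\le2\Lambda_U/M$. The operators

$$Y_i=(\Sigma+\lambda)^{-1/2}\big(c_i\,\psi_{t_i}\otimes\psi_{t_i}+\lambda/M\big)(\Sigma+\lambda)^{-1/2}$$

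satisfy $\sum_i\mathbb EY_i=I$ and $\|Y_i\|\le(2\Lambda_U+1)/M$. By Proposition 1, with probability at least $1/2$,

$$T:=\lambda+\sum_ic_i\,\psi_{t_i}\otimes\psi_{t_i}\ \succeq\ (\Sigma+\lambda)/2.$$

This condition can be checked without queries, so we resample until it holds. Define $a_i(t)=c_i\langle\psi_t,T^{-1}\psi_{t_i}\rangle$. Then $A\phi=T^{-1}(T-\lambda)\phi$, and hence $\phi-A\phi=\lambda T^{-1}\phi$. We use $\Sigma\preceq2T$ and $T\succeq\lambda$.

(a) We have

$$\operatorname{avg}_U|\phi-A\phi|^2=\lambda^2\langle\phi,T^{-1}\Sigma T^{-1}\phi\rangle\le2\lambda^2\langle\phi,T^{-1}\phi\rangle\le2\lambda.$$

(b) The supremum at $t$ equals

$$\lambda^2\|T^{-1}\psi_t\|^2\le\lambda\langle\psi_t,T^{-1}\psi_t\rangle\le2\lambda\ell(t).$$

Average this over $U$.

(c) Since $T\succeq c_i\psi_{t_i}\otimes\psi_{t_i}$, we have $c_i\langle\psi_{t_i},T^{-1}\psi_{t_i}\rangle\le1$. Therefore

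$$\operatorname{avg}_U\|a(t)\|_2^2=\sum_ic_i^2\langle\psi_{t_i},T^{-1}\Sigma T^{-1}\psi_{t_i}\rangle\le2\sum_ic_i\le4.\qquad\square$$

### C.2 Proof of Lemma 4

Since $\sum_jD_j=A_J$, the right side of (4.1) equals $A_J\phi_l(t)+E_l(t)$, where

$$E_l(t)=\sum_{j=0}^J\ \sum_{l'\in[d]\setminus\{l\}}\chi_{j,l'}\,D_j\phi_{l'}(t)+W,\qquad\chi_{j,l'}=\xi_{j,l}\xi_{j,l'}\mathbf 1\{h_j(l')=h_j(l)\}. \tag{C.1}$$

For fixed $l$, the variables $\chi_{j,l'}$ are independent and symmetric, with $\mathbb P(\chi_{j,l'}\ne0)=1/B_j$. The term $W$ collects the measurement errors. Given all hashes and signs, it is a centered Gaussian whose variance $V(t)$ depends neither on them nor on $l$. Thus $W$ is independent of the $\chi_{j,l'}$. By Lemma 3(c),

$$\operatorname{avg}_UV\le8(J+1)\nu^2=\tau^2/128.$$

**Property (T1).** At a flagged point $\beta(t)=1$, and there is nothing to prove. Let $t$ be unflagged and $l\in[d]$. By (C.1), $Z_0(t)=E_0(t)$ has the law of $E_l(t)+Y$, where $Y$ is symmetric and independent of $E_l(t)$. Here $Y$ represents the terms with $l'=l$.

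Given $E_l(t)$, we have $YE_l(t)\ge0$ with probability at least $1/2$. Hence

$$\beta(t)\ge\tfrac12\,\mathbb P(|E_l(t)|>\tau).$$

Since $|A_J\phi_l(t)-\phi_l(t)|\le\tau$, property (T1) follows.

**Property (T2).** By Lemma 3(b) and the choice of $J$, at most a $1/128$ fraction of $U$ is flagged. The terms with $j=0$ in the double sum for $E_0$ all vanish, except with probability at most $k/B_0=1/128$.

For $j\ge1$ and $\phi\in\mathcal F$, Lemma 3(a) gives $\operatorname{avg}_U|D_j\phi|^2\le4\lambda_j+4\lambda_{j-1}=12\lambda_j$. The remaining part of $E_0(t)$ has mean zero, and its variance averaged over $U$ is at most

$$\sum_{j=1}^J\frac{12k\lambda_j}{B_j}+\frac{\tau^2}{128}\le\frac{\tau^2}{64}.$$

Chebyshev's inequality gives $\operatorname{avg}_U\beta\le\frac1{128}+\frac1{128}+\frac1{64}=\frac1{32}$.

**Number of queries.** Since $\Lambda_U\le G$, we have $J+1\le C\log G$. Since $\Lambda(\lambda_j)\ge1/2$, the list of $D_j$ has at most $C\Lambda(\lambda_j)\log G$ entries. By Lemma 1, the cost is at most

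$$C\log G\,\sum_{j=0}^J\Lambda(\lambda_j)\Big[(J+1)\frac{k\lambda_j}{\epsilon^2}+1+(J+1)\frac{\sigma^2}{\epsilon^2}\Big]. \tag{C.2}$$

Monotonicity gives $\lambda_j\Lambda(\lambda_j)\le\epsilon^2\Lambda(\epsilon^2)$, which handles the first term in the bracket.

Next, $\lambda_*/(1+\lambda_*)\le\lambda_*\Lambda(\lambda_*)\le2^{-12}\epsilon^2$ implies $\lambda_*\le\epsilon^2=\lambda_0$. Every $\lambda_j\le\lambda_*$ passes the test defining $J$, because $\tau^2/256=2^{-12}\epsilon^2$. Hence $\lambda_J\ge\lambda_*/2$. For all $j\le J$ we obtain

$$\Lambda(\lambda_j)\le\Lambda(\lambda_*/2)\le2\Lambda(\lambda_*)\le\epsilon^2/\lambda_*.$$

Using this for the other two terms of (C.2) proves the bound. $\square$

### C.3 Proof of Lemma 5

Take an algorithm for one function that makes exactly $n$ queries. Run it on the zero function, and let $w$ be the law of one of its query points chosen uniformly at random. Put

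$$\Sigma_w=\int\psi_t\otimes\psi_t\,dw(t),\qquad T=\Sigma_w+\lambda.$$

Fix $t$ with $\psi_t\ne0$. Let $y=\langle\psi_t,T^{-1}\psi_t\rangle$ and $\phi=\sqrt{\lambda/y}\;T^{-1}\psi_t$. Then $\phi(t)=\sqrt{\lambda y}$ and $\langle\phi,T\phi\rangle=\lambda$. The last identity gives $\phi\in\mathcal F$ and $\int\phi^2dw\le\lambda$.

By the chain rule, the Kullback–Leibler divergence of the run on $0$ from the run on $\phi$ is $n\int\phi^2dw/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\phi(t)\le2\epsilon$. We have shown that

$$\langle\psi_t,T^{-1}\psi_t\rangle\le4\epsilon^2/\lambda\qquad\text{for all }t\in\Omega.$$

The function $x/(x+\lambda)$ is operator monotone. So for every finite $U$,

$$\Lambda_U(\lambda)\le\operatorname{tr}\big[(\Sigma_U+\Sigma_w)(\Sigma_U+T)^{-1}\big]\le\operatorname{tr}\big[(\Sigma_U+\Sigma_w)T^{-1}\big]\le8\epsilon^2/\lambda.\qquad\square$$

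### C.4 Proof of Lemma 6

If $U$ has $n$ points and kernel matrix $\Gamma$, then $\Lambda_U(\lambda)=\operatorname{tr}[\Gamma(\Gamma+n\lambda)^{-1}]$. If $\Gamma$ is invertible, the interpolant of least norm for data $\theta$ is linear in $\theta$ and has squared norm $\theta^T\Gamma^{-1}\theta$.

Suppose that $\mathcal F$ takes all values in $[-\epsilon,\epsilon]^m$ on a set $U$ of $m$ points. Then $\Gamma$ is invertible. Averaging $\theta^T\Gamma^{-1}\theta\le1$ over $\theta\in\{\pm\epsilon\}^m$ gives

$$\epsilon^2\operatorname{tr}\Gamma^{-1}\le1. \tag{C.3}$$

Let $\mu_i$ be the eigenvalues of $\Gamma$. By Jensen's inequality,

$$\Lambda_U(\epsilon^2)=\sum_i\frac1{1+m\epsilon^2/\mu_i}\ge\frac m{1+\epsilon^2\operatorname{tr}\Gamma^{-1}}\ge\frac m2.$$

Thus $\mathrm{fat}(\epsilon)\le2\Lambda(\epsilon^2)$.

Conversely, let $U$ have $n$ points and suppose that $m=\lfloor\Lambda_U(\lambda)/4\rfloor\ge1$. The matrix $P=n\lambda\Gamma(\Gamma+n\lambda)^{-1}$ satisfies

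$$P\preceq\Gamma,\qquad\|P\|\le n\lambda,\qquad\operatorname{tr}P=n\lambda\Lambda_U(\lambda).$$

By Proposition 2, some $m$ points have a kernel matrix whose eigenvalues are at least $\lambda\Lambda_U(\lambda)/4\ge\lambda m$. On these points, every $\theta\in[-\sqrt\lambda,\sqrt\lambda]^m$ has an interpolant of norm at most $1$. Hence $\Lambda(\lambda)\le4(\mathrm{fat}(\sqrt\lambda)+1)$.

Finally, $\mathrm{fat}(20\epsilon)\ge1$, because $\max_tK(t,t)=1$ and $20\epsilon\le1$. Therefore

$$\Lambda(\epsilon^2)\le400\,\Lambda(400\epsilon^2)\le3200\,\mathrm{fat}(20\epsilon).\qquad\square$$

### C.5 Putting it together

**Upper bound.** Put $\bar\sigma=\max\{\sigma,\epsilon\}$ and $n=N_1(\bar\sigma,\epsilon/200)$. We may assume that $n$ is finite. Also $n\ge1$, since $\mathcal F$ contains both $0$ and a function of sup norm $1$. By Lemma 5, the number $\lambda_*=\bar\sigma^2/n$ satisfies

$$\lambda_*\Lambda(\lambda_*)\le\epsilon^2/5000\le2^{-12}\epsilon^2,\qquad(\sigma^2+\epsilon^2)/\lambda_*\le2n.$$

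Lemmas 2, 4 and 6 now give the query bound (3.3), with error at most $\epsilon/2$ on the net $X$. Extend each estimate to $\Omega$ by its value at a nearest point of $X$. This adds at most $\epsilon/4$ to the error, because $|\phi(t)-\phi(t')|\le\|\psi_t-\psi_{t'}\|$ on $\mathcal F$.

The operators $A_j$ and the flags are computed by linear algebra in dimension at most $G$. Each list has $O(G\log G)$ entries, and each level has $O(k\log G)$ buckets. This gives the bound on arithmetic operations.

**Lower bound.** Taking $S=\{1\}$ shows that $N\ge N_1(\sigma,\epsilon)$. Next, take $m=\mathrm{fat}(20\epsilon)$ points as in the definition of $\mathrm{fat}$, and let $\mathcal I$ be interpolation of least norm at these points. By (C.3) at scale $20\epsilon$, a vector $\theta\sim\mathcal N(0,100\epsilon^2I)$ has $\mathbb E\|\mathcal I\theta\|^2\le1/4$. So $\mathbb P(\mathcal I\theta\in\mathcal F)\ge3/4$. Proposition 3 and Lemma 6 give $N\ge ck\,\mathrm{fat}(\epsilon)$. Averaging the two lower bounds proves (3.2). $\square$

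## D Proof of Theorem 2

We check that (4.3) defines a trial. The coordinates in bucket $u(l)$ are partitioned by the strings $v_2(l),\dots,v_J(l)$ and $h(l)$. Hence

$$g_{u(l)}-\sum_{j=2}^Jg_{v_j(l)}=g_{h(l)}. \tag{D.1}$$

Since $2^J\le256k$, we have $k2^{-j}/\gamma\ge1$ and $\rho_j\ge1$ for all $j\le J$.

**Property (T1).** Fix $l\in[d]$ and $t\in U$. Let $\mathcal D$ consist of the hashes and signs of the coordinates in $[d]\setminus\{l\}$, the points drawn, and all measurement errors. By Lemma 1, the variables $\mathcal D$, $h(l)$ and $h(0)$ are independent.

None of the buckets $v_j(l)$ contains $l$, and $\phi_l$ enters $\widehat g_{u(l)}$ additively. Thus there is a function $\Phi$ with

$$\xi_l\big(Z_l(t)-\phi_l(t)\big)=\Phi(h(l),\mathcal D).$$

Explicitly, $\Phi(y,\mathcal D)$ is the bracket in (4.3), computed along the path $y$ with coordinate $l$ deleted.

Suppose that the first bits of $h(0)$ and $h(l)$ differ. Then $l$ belongs to none of the buckets used for $Z_0$, so $\xi_0Z_0(t)=\Phi(h(0),\mathcal D)$. This event has probability $1/2$ and is independent of $(h(0),\mathcal D)$. Since $(h(0),\mathcal D)$ and $(h(l),\mathcal D)$ have the same law,

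$$\beta(t)\ge\tfrac12\,\mathbb P\big(|Z_l(t)-\phi_l(t)|>\tau\big).$$

This implies (T1).

**Property (T2).** Fix a string $u$ of length $j\ge2$. Fix an $\eta$-net $\mathcal C_j$ of $2\rho_j\mathcal F$ in the sup norm with $\log|\mathcal C_j|\le C_H(2\rho_j/\eta)^\alpha$. Each of the following events has probability at least $1-\gamma$.

1. $\|g_u\|\le\rho_j$. This follows from Markov's inequality, since $\mathbb E\|g_u\|^q\le C_T^qk2^{-j}$.
2. All measurement errors for bucket $u$ are at most $\eta$ in absolute value. There are at most $G$ of them, and $2Ge^{-\eta^2/(2\nu^2)}=\gamma$.
3. Every member of $\mathcal C_j$ that differs from $g_u$ by more than $3\eta$ on more than $\gamma|U|$ points of $U$ does so at a point drawn. The points are independent of $g_u$, and $|\mathcal C_j|e^{-\gamma M_j}\le\gamma$.

Suppose that all three occur. Then $g_u$ is feasible for (4.2). So $\|\widetilde g_u\|\le\rho_j+1\le2\rho_j$, and $|\widetilde g_u-g_u|\le2\eta$ at the points drawn. Apply the third event to a member of $\mathcal C_j$ within $\eta$ of $\widetilde g_u$. It follows that $|\widetilde g_u-g_u|\le4\eta$ outside a $\gamma$ fraction of $U$. Consequently,

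$$\operatorname{avg}_U\mathbb P\big(|\widetilde g_u(t)-g_u(t)|>4\eta\big)\le4\gamma.$$

At level $1$, the same bound holds for $\widehat g_u$ by the Gaussian tail estimate alone.

The path $h(0)$ is independent of all these quantities. Also $g_{h(0)}=0$, except with probability at most $k2^{-J}\le1/128$. Since $4\eta J=\tau$, identity (D.1) gives

$$\operatorname{avg}_U\beta\le\frac1{128}+4\gamma J<\frac1{32}.$$

**Number of queries.** Since $\alpha\le q\le2$ and $k2^{-j}/\gamma\ge1$, we have $\rho_j^\alpha\le C_T^2k2^{-j}/\gamma$. Hence

$$2^jM_j\le Ck\eta^{-\alpha}\gamma^{-2}\le CJ^4k\epsilon^{-\alpha}.$$

Each level uses at most $G$ distinct points. By Lemma 1, a trial costs at most

$$8G+4\sum_{j=2}^J2^jM_j+\frac{8JG\sigma^2}{\nu^2}\le C\big[k\epsilon^{-\alpha}+(1+\sigma^2/\epsilon^2)G\big]\log^5(dG).$$

Lemma 2 now gives (4.4), with error $2\tau=\epsilon$.

**Arbitrary bounded noise.** In place of Lemma 1, measure each $g_u(t)$ with two queries as in (3.1), keeping all coordinates outside bucket $u$ at $o$. This costs two queries per bucket and point. Every error is at most $2\|z\|_\infty\le\eta$. The query count and the proof of (T2) remain valid.

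For (T1), note that the data for a bucket depend only on its members, their signs and the points drawn. Remove the measurement errors from $\mathcal D$, and define $\Phi$ as before but without the level-one error. The two identities involving $\Phi$ then hold up to an additive $\eta$. Since $2\eta\le\tau$,

$$\mathbb P\big(|Z_l(t)-\phi_l(t)|>2\tau\big)\le\mathbb P\big(|\Phi(h(l),\mathcal D)|>2\tau-\eta\big)\le2\beta(t).\qquad\square$$

## E Proofs of Theorems 3 and 4

Fix a smooth function $b$ supported in $(0,1)$, with $\max b=\max|b|=1$ and $\int b=0$. Divide $[-1,1]$ into $m$ equal cells, and let $b_{m,i}$ be $b$ rescaled to the $i$th cell. By scaling, the norm in (5.1) satisfies

$$\Big\|\sum_{i=1}^m\theta_ib_{m,i}\Big\|\le C_0m^r\|\theta\|_p\le C_0m^s\|\theta\|_\infty \tag{E.1}$$

for a constant $C_0=C_0(s,p)$. Put $Q=\lfloor(3C_0\epsilon)^{-1/r}\rfloor$. Then $3\epsilon b_{Q,i}\in\mathcal F$, and $Q\ge c\epsilon^{-1/r}$ for $\epsilon\le\epsilon_0$.

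### E.1 Proof of Theorem 4(a)

Run the algorithm on $f=0$. For some $l\in[k]$ and $i\in[Q]$, the expected number of queries with $x_l$ in the interior of cell $i$ is at most $n/(kQ)$. Compare this run with the run on $f(\mathbf x)=3\epsilon b_{Q,i}(x_l)$.

Under a common choice of noise and internal randomness, the two runs agree until such a query is made. Their total variation distance is therefore at most $n/(kQ)$. If $\sigma>0$, their Kullback–Leibler divergence is also at most $9\epsilon^2n/(2\sigma^2kQ)$. The distance must be at least $0.8$. With Pinsker's inequality, this gives $n\ge ckQ(1+\sigma^2/\epsilon^2)$. $\square$

### E.2 Proof of Theorem 3

**Lower bound.** The case $d=k=1$ of Theorem 4(a) gives

$$N\ge N_1(\sigma,\epsilon)\ge c(1+\sigma^2/\epsilon^2)\epsilon^{-1/r}.$$

Next, let $m=\lfloor(20C_0\epsilon)^{-1/s}\rfloor$ and $\mathcal I\theta=\sum_i\theta_ib_{m,i}$, and let $t_i$ be a point where $b_{m,i}=1$. By (E.1), $\mathcal I\theta\in\mathcal F$ whenever $\|\theta\|_\infty\le20\epsilon$. For $\theta\sim\mathcal N(0,100\epsilon^2I)$, this has probability at least $(3/4)^m$. Proposition 3 gives $N\ge ck\epsilon^{-1/s}$.

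**Upper bound.** By Birman and Solomyak [24], for $s>1/p$ the unit ball of $W^s_p[-1,1]$ has sup-norm metric entropy $O(\eta^{-1/s})$. So Assumption 2 holds with $q=1$ and $\alpha=1/s$.

Divide $[-1,1]$ into $m=\lceil C\epsilon^{-1/r}\rceil$ equal cells, and let $X$ contain $s$ equally spaced interior points of each cell. By Taylor's formula and Hölder's inequality, each $\phi\in\mathcal F$ is within $Cm^{-r}$ of a polynomial of degree $s-1$ on each cell. Hence interpolating values of accuracy $\epsilon'$, cell by cell, gives uniform error at most $C(m^{-r}+\epsilon')$. Apply Theorem 2 with $\epsilon'=c\epsilon$ and $G=sm$. $\square$

### E.3 Proof of Theorem 4(b)

This is the classical null space argument; see [11]. Suppose that $n\le kQ/2$, and fix the queries made on $f=0$. The vectors $\theta\in\mathbb R^{kQ}$ for which

$$f_\theta(\mathbf x)=\sum_{l\le k}\sum_{i\le Q}\theta_{l,i}\,b_{Q,i}(x_l)$$

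vanishes at these queries form a subspace of dimension at least $kQ/2$. Its orthogonal projector $\Pi$ has a diagonal entry $e^T\Pi e\ge1/2$, where $e$ is a standard basis vector.

Take $\theta=3\epsilon\,\Pi e/\|\Pi e\|_2$. Since $p\ge2$, (E.1) shows that every component of $f_\theta$ lies in $\mathcal F$. One entry of $\theta$ is at least $3\epsilon/\sqrt2>2\epsilon$. The algorithm gives the same output on $0$ and on $f_\theta$, so it fails on one of them. $\square$

### E.4 Proof of Theorem 4(c)

Put $L=\log(k/\epsilon)$, and suppose that $n\le c_1k\epsilon^{-\omega}/L$. We will choose a large constant $C_1$ and then a small constant $c_1\le1$.

If $k\le C_1L$, then $n\le c_1C_1\epsilon^{-1/r}$, because $\omega\le1/r$. For small $c_1$ this contradicts Theorem 3. So assume that $k>C_1L\ge2$. We let $k-1$ components act as noise that hides a spike in the remaining one.

**Two priors.** Put

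$$m=\lceil\epsilon^{-\omega}\rceil,\qquad a=\big(C_0m^s\sqrt{2\log(40km)}\big)^{-1}.$$

For $2\le l\le k$, let $\phi_l=\sum_i\theta_{l,i}b_{m,i}$ with independent $\theta_{l,i}\sim\mathcal N(0,a^2)$. By (E.1) and a union bound, all these functions lie in $\mathcal F$ with probability at least $0.95$.

Let $\phi_1$ be either $0$ or $3\epsilon b_{Q,1}$. The estimator distinguishes these two cases with error probability at most $0.15$ in each. So the two laws of the data have total variation distance at least $0.7$.

Condition on the design $\mathbf x^1,\dots,\mathbf x^n$. The vector of answers is Gaussian, with mean $0$ or $v=(3\epsilon b_{Q,1}(x^j_1))_{j\le n}$. In both cases its covariance is $a^2W+\sigma^2I$, where

$$W=\sum_{l=2}^k\sum_{i=1}^mw_{l,i}w_{l,i}^T,\qquad w_{l,i}=\big(b_{m,i}(x_l^j)\big)_{j\le n}.$$

**The covariance is large in every direction.** Put $\Delta=1+2n/m$ and $\mu=\int_0^1b^2$. Let $Y_l$ be the sum of $w_{l,i}w_{l,i}^T$ over those cells $i$ that contain at most $\Delta$ of the numbers $x^1_l,\dots,x^n_l$. The matrices $Y_l$ are independent, and $W\succeq\sum_lY_l$. For fixed $l$, the vectors $w_{l,i}$ have disjoint supports, so $\|Y_l\|\le\Delta$.

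Given the cell of each $x_l^j$, the positions within the cells are independent and uniform. Since $\int b=0$, the matrix $\mathbb EY_l$ is diagonal. By Markov's inequality, the cell containing $x_l^j$ is retained with probability at least $1/2$. Hence $\mathbb EY_l\succeq(\mu/2)I$. Proposition 1 gives

$$\mathbb P\big(\lambda_{\min}(W)\le(k-1)\mu/4\big)\le n\exp\Big(-\frac{(k-1)\mu}{16\Delta}\Big).$$

Here $\log n\le CL$ and $(k-1)/\Delta\ge L/(2/C_1+4c_1)$. So this probability is at most $0.1$ when $C_1$ is large and $c_1$ is small.

**The contradiction.** On the complementary event, Pinsker's inequality bounds the conditional total variation distance by $\|v\|_2/(a\sqrt{(k-1)\mu})$. Since $\mathbb E\|v\|_2^2\le9\epsilon^2n/Q$, we obtain

$$0.6^2\le\frac{9\epsilon^2n}{Qa^2(k-1)\mu}\le C\,\epsilon^{2+1/r}m^{2s}\,\frac{Ln}{k}\le C'c_1\,\epsilon^{2+1/r-(2s+1)\omega}=C'c_1.$$

This is false for small $c_1$. $\square$
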